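# Social learning under heterogeneous preferences when decisions are linked

Claude

*Autonomous unpublished manuscript*

## Abstract

We study an infinite population of memoryless individuals who differ in preferences and who repeatedly face $D$ two-armed bandits with independent payoffs. With a single bandit, no rule always leads every type to its preferred alternative. We show that this loss need not recur in each decision. Suppose that a dissatisfied individual copies all choices of one random stranger. Then long-run regret, summed over all $D$ problems, is bounded by a constant times the entropy of the distribution of favorite choices.

We also prove a lower bound for all memoryless rules that treat problems and alternatives symmetrically, for any sample size, when play starts from random choices and indifference is allowed. In this setting long-run minimax regret with at most $n\ge2$ types is of order $\min\{D,\log n\}$. Long-run regret per decision can be made to vanish on a family of tastes if and only if its Vapnik–Chervonenkis dimension is $o(D)$. For bounded dimension and large $D$, a variant of the rule attains small average regret per decision within a number of rounds that does not depend on $D$. Our bound on that number grows rapidly with the required accuracy.

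## 1 Introduction

In this paper we study social learning among individuals who differ in their preferences and who face many decisions at once. Our starting point is Ertner (2022), which adds a second type of individual to the imitation model of Schlag (1998). It finds that no rule then always leads both types to their preferred alternative. The thesis closes by asking about minimax regret in the long run, about the role of the degree of heterogeneity, and about speed. We take up these questions for individuals who face $D$ decision problems instead of one.

As an example, suppose that every week an individual picks one of two restaurants, one of two bakeries, one of two cinemas, and so on. We call the list of her choices a *bundle*. Each choice has a random outcome whose mean depends on her tastes. She remembers only the last week, and she reads one anonymous review that lists the choices of somebody else.

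She could imitate separately in each problem. The loss from following people with other tastes is then incurred $D$ times. We propose instead the *Wholesale Reviewing Rule*. With a probability that falls in each of her own payoffs, she gives up her entire bundle and takes over the stranger's. Otherwise she changes nothing. She makes no attempt to find out whether the stranger resembles her.

The reason this works is simple. Suppose a share $\lambda$ of the population uses her favorite bundle. She then finds it after about $1/\lambda$ attempts, however large $D$ is. The time for which she keeps a bundle grows exponentially in its total payoff. A payoff advantage of order $\ln(1/\lambda)$ therefore makes up for the rarity of her favorite. We show that the population builds up the required shares by itself.

Our results assume that payoffs are independent across problems. Regret is summed over all problems unless we say otherwise.

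1. From any interior initial state, long-run regret under the rule is at most $H/\beta$. Here $H$ is the entropy of the distribution of favorite bundles, and $\beta<1$ is a parameter that may be arbitrarily close to one. If payoff gaps are bounded below and distinct favorites differ in many problems, regret is exponentially small (section 7).

2. Suppose that favorite bundles lie in a family $\mathcal C$ of Vapnik–Chervonenkis (VC) dimension $V\ge1$. Then long-run minimax regret lies between $V/500$ and $V\ln(eD/V)$. With at most $n\ge 2$ types it is of order $\min\{D,\log n\}$ (Theorem 1). The lower bounds cover all symmetric memoryless rules, including those that use large samples or depend on calendar time. They assume random initial choices and allow types to be indifferent in some problems.

3. Both imitation and the linking of decisions are needed. Without either one, the worst-case regret of a symmetric rule is of order $D$, already with two types (Proposition 2).

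4. Let $\kappa\le D/2$ and suppose there are $n$ favorite bundles. From random initial choices, a variant of the rule has average regret per decision of at most $(2\ln n+5)/\kappa$ over any horizon of at least $16^\kappa$ rounds (Theorem 2). A long-run bound also holds in finite populations with one-at-a-time revision and a little experimentation (Proposition 7).

We now turn to related work. For one decision problem, Hedlund and Oyarzun (2018) find in their model of imitation that heterogeneity always causes inefficiency, even with a signal that compares the two individuals. Masuda et al. (2010) study similar dynamics as a voter model. Cover and Hellman (1970) and Jehiel and Steiner (2020) study the limits of a single learner with little memory. Urbano Arellano and Wang (2023) let ex ante identical agents imitate rules that apply across many contexts.

That linking decisions can remove an impossibility is an idea of Jackson and Sonnenschein (2007), who apply it to incentive constraints. The copying of many traits from one person is discussed by Boyd and Richerson (1985), and imitation of similar others by Axelrod (1997). Collaborative filtering also exploits shared tastes across many items, but relies on stored records (Awerbuch et al., 2008).

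Several of our tools are known. The function $\Psi$ below is the objective of rate distortion theory (Blahut, 1972) and of rational inattention (Matějka and McKay, 2015). Caplin et al. (2015) connect it to market shares in a model of rational social learning. Lemma 3 follows the free-energy argument of Neal and Hinton (1998). Lemma 1 adapts the usual telescoping of logarithmic weights (Littlestone and Warmuth, 1994), and condition (7) is the optimality condition for a log-optimal portfolio (Cover, 1984). To our knowledge, the characterization of what memoryless rules can achieve with linked decisions is new, as are the lower bound and the horizon that does not depend on $D$.

Sections 2 and 3 present the model and the concepts, and section 4 the population dynamics. Section 5 contains the lower bounds. Sections 6 and 7 analyze the long run under our rule. Section 8 states the minimax result and treats speed and finite populations. Section 9 concludes.

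## 2 Model setting

There are $D\ge1$ decision problems. Each has two alternatives, $T$ and $B$, which we identify with $1$ and $0$. In every round $t=0,1,\dots$ each individual chooses a bundle $a\in A=\{0,1\}^D$.

The population is infinite. It consists of a finite set $I$ of types with shares $\lambda_i>0$. An individual of type $i$ who chooses $a$ receives a payoff vector $x\in[0,1]^D$. The payoff $x_d$ has a distribution with finite support that depends on $i$, $d$ and $a_d$, and its mean is $u_{id}(a_d)$. Payoffs are drawn independently across problems, individuals and rounds. Individuals care about the sum of their payoffs.

After each round an individual knows her own bundle and payoff vector. She also sees those of a sample of others, drawn independently from the whole population. She does not observe types and remembers nothing else. Everyone uses the same rule. With $D=1$, two types and one observation, this is the setting of Ertner (2022).

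A *state* $z=(z_i)_{i\in I}$ lists the distribution $z_i\in\Delta(A)$ of bundles within each type. The *market shares* are $p=\sum_i\lambda_iz_i$. A state is *interior* if every $z_i(a)$ is positive. As the population is infinite, $z_i^t$ is the law of the bundle of an individual of type $i$ in round $t$. Unless stated otherwise, every $z_i^0$ is uniform on $A$.

## 3 Concepts

### 3.1 Behavioral rules

A *behavioral rule* specifies for each round $t$ a finite sample size $M_t\ge0$ and a function $F^t$. This function maps the own observation $(a,x)$ and the sampled observations $(b^k,y^k)$, $k=1,\dots,M_t$, to a distribution of the next bundle. Rules need not be imitating. We write $\oplus$ for coordinatewise addition modulo 2.

**Definition 1.** *A rule is symmetric if it has the following two properties.*

*(S1) For every $v\in A$, adding $v$ to the own and to all sampled bundles adds $v$ to the next bundle, in distribution.*

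*(S2) Permuting the problems in all observed bundles and payoff vectors permutes the next bundle in the same way, in distribution.*

Property (S1) says that the names of the alternatives carry no information, which Ertner (2022) also assumes. Property (S2) says the same about the names of the problems. Together they prevent an individual from reserving designated problems as a notebook.

### 3.2 Regret and the degree of heterogeneity

The regret of type $i$ from bundle $a$, and the regret of the population in state $z$, are
$$r_i(a)=\sum_{d=1}^D\big[\max\{u_{id}(T),u_{id}(B)\}-u_{id}(a_d)\big],\qquad R(z)=\sum_{i,a}\lambda_iz_i(a)r_i(a).$$
We write $R^t=R(z^t)$ and call $\limsup_tR^t$ the *long-run regret*. A bundle $a$ is a *favorite* of type $i$ if $r_i(a)=0$. A type that is indifferent in some problem has several favorites.

An *assignment* $c=(c_i)_{i\in I}$ gives one bundle to each type. We also regard it as a state. Its *entropy* $H(c)$ is the Shannon entropy, in natural logarithms, of the resulting market shares. If $c$ uses at most $n$ bundles, then $H(c)\le\ln n$.

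A family $\mathcal C\subseteq A$ *shatters* a set $J$ of problems if every element of $\{0,1\}^J$ is the restriction of a bundle in $\mathcal C$. The *VC dimension* of $\mathcal C$ is the largest size of a shattered set. It counts the problems in which tastes can vary freely of each other.

**Definition 2.** *The minimax regret $\mathcal R(\mathcal C)$ is the infimum over symmetric rules of the supremum of long-run regret over all populations in which every type has a favorite in $\mathcal C$. The minimax regret $\mathcal R_n$ is defined in the same way for populations with at most $n$ types.*

### 3.3 The Wholesale Reviewing Rule

**Definition 3.** *Let $\beta\in(0,1)$. Under the Wholesale Reviewing Rule (WRR) an individual samples one other individual. She adopts that individual's entire bundle with probability $\prod_d(1-\beta x_d)$, and otherwise keeps her own.*

WRR is symmetric and does not use the other's payoffs. For $D=1$ and $\beta\to1$ it becomes the Proportional Reviewing Rule, one of the rules that Ertner (2022) finds optimal in the short run.

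## 4 Population dynamics

Under WRR, an individual of type i with bundle $a$ reviews her choice with probability
$$f_i(a)=\prod_d\big(1-\beta u_{id}(a_d)\big)\ \ge\ (1-\beta)^D.$$
Here we used independence across problems. Let $\bar f_i=\sum_az_i(a)f_i(a)$ be the share of type $i$ that reviews. The population dynamics are
$$z_i^{t+1}(a)=(1-f_i(a))\,z_i^t(a)+\bar f_i^{\,t}\,p^t(a).\tag{1}$$
Interior states remain interior.

Put $f_i^*=\min_af_i(a)$ and $\ell_i(a)=\ln(f_i(a)/f_i^*)$. The derivative of $u\mapsto-\ln(1-\beta u)$ on $[0,1]$ lies between $\beta$ and $\beta/(1-\beta)$. Hence
$$\beta\,r_i(a)\le\ell_i(a)\le\frac{\beta}{1-\beta}\,r_i(a).\tag{2}$$

We write $K(z\|g)=\sum_az(a)\ln(z(a)/g(a))$. The mutual information between type and bundle is $\mathrm{MI}(z)=\sum_i\lambda_iK(z_i\|p)$. We will use two continuous functions of the state:
$$\Phi(z)=\sum_i\lambda_i\ln\frac{\bar f_i}{f_i^*},\qquad\Psi(z)=\sum_{i,a}\lambda_iz_i(a)\ell_i(a)+\mathrm{MI}(z).$$
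By (2) and Jensen's inequality,
$$\beta R(z)\le\Phi(z)\qquad\text{and}\qquad\beta R(z)+\mathrm{MI}(z)\le\Psi(z).\tag{3}$$

The following lemma compares the path of the population with an arbitrary state $q$. It allows individuals to deviate from WRR with probability $\eta$, which we need in section 8.2.

**Lemma 1.** *Let $\eta\in[0,1)$, and let $z^0,z^1,\dots$ be interior states with*
$$z_i^{t+1}(a)\ge(1-\eta)\big[(1-f_i(a))z_i^t(a)+\bar f_i^{\,t}p^t(a)\big]\tag{4}$$
*for all $i$, $a$ and $t$. Let $q$ be a state such that $z_i^{t_0}\ge w_iq_i$ for some round $t_0$ and numbers $w_i\in(0,1]$. Then for every $\tau>t_0$,*
$$\sum_{t=t_0}^{\tau-1}\big[\Phi(z^t)-\Psi(q)\big]\le(1-\beta)^{-D}\Big[1+\sum_i\lambda_i\ln\frac1{w_i}+\tau\ln\frac1{1-\eta}\Big].$$

*Proof.* Divide (4) by $z_i^t(a)$. The bracket becomes an average of $1$ and $\bar f_i^{\,t}p^t(a)/(f_i(a)z_i^t(a))$, with weights $1-f_i(a)$ and $f_i(a)$. Concavity of the logarithm gives
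$$\ln\frac{\bar f_i^{\,t}p^t(a)}{f_i(a)z_i^t(a)}\le\frac1{f_i(a)}\Big[\ln\frac{z_i^{t+1}(a)}{z_i^t(a)}+\ln\frac1{1-\eta}\Big].\tag{5}$$
We multiply by $\lambda_iq_i(a)$ and sum over the pairs $(i,a)$ with $q_i(a)>0$. Let $\bar q$ be the market shares of $q$. The left side becomes
$$\Phi(z^t)-\Psi(q)-\sum_{i,a}\lambda_iq_i(a)\ln\frac{z_i^t(a)\bar q(a)}{p^t(a)q_i(a)}.$$
Since $\ln u\le u-1$, the last sum is at most $\sum_{i,a}\lambda_iz_i^t(a)\bar q(a)/p^t(a)-1=0$. So the left side is at least $\Phi(z^t)-\Psi(q)$.

We now sum over $t$. The logarithms on the right of (5) telescope to
$$\ln\frac{z_i^\tau(a)}{z_i^{t_0}(a)}\le\ln\frac1{w_i}+\frac{z_i^\tau(a)}{q_i(a)}.$$
This bound is nonnegative, so we may then replace $1/f_i(a)$ by $(1-\beta)^{-D}$. Summing with the weights $\lambda_iq_i(a)$ gives the claim. $\square$

## 5 Non-existence of rules with low regret under diverse tastes

We first consider a single individual who tries to correct her own mistakes. Let $J$ be a set of $m$ problems and let $\delta\in(0,\frac12)$. Denote by $s^t\subseteq J$ the set of problems in which she chooses wrongly. The initial set $s^0$ is uniformly distributed.

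In round $t$ she receives independent payoffs $x_d\in\{0,1\}$ for $d\in J$. The mean is $\frac12-\delta$ if $d\in s^t$ and $\frac12+\delta$ otherwise. She then draws a set $E\subseteq J$ from a distribution $Q_t(\cdot\mid x)$ and switches in these problems, so that $s^{t+1}=s^t\triangle E$. We assume that
$$Q_t(\sigma E\mid\sigma x)=Q_t(E\mid x)\quad\text{for every permutation $\sigma$ of $J$.}\tag{6}$$

**Lemma 2.** *For every sequence $(Q_t)$ that satisfies (6) and every round $t$, the following holds.*

*(a) If $m=1$ and $\delta=1/4$, then $\mathbb E|s^t|\ge1/4$.*

*(b) If $m\ge60$ and $\delta=1/100$, then $\mathbb E|s^t|\ge m/10$.*

The proof is in appendix A.1. The difficulty is that many payoffs reveal rather precisely how many mistakes she makes. She can also wait for rare events, change her behavior over time, and reverse all her choices at once. But when few mistakes are left, any other move tends to add mistakes, and without memory she cannot make the frequency of such moves depend strongly enough on her position.

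We now construct a population in which observing others is of no help.

**Proposition 1.** *Let $J_0$ be a set of $m\ge1$ problems. There is a population with at most $2^m$ types, all indifferent in the problems outside $J_0$, in which every symmetric rule has $R^t\ge m/500$ in every round.*

*Proof.* If $m\ge60$, let $J=J_0$ and $\delta=1/100$. Otherwise let $J$ consist of one problem from $J_0$, and let $\delta=1/4$.

The types are the vectors $\theta\in\{0,1\}^J$, with equal shares. In problem $d\in J$ payoffs are $0$ or $1$. The alternative $\theta_d$ has mean $\frac12+\delta$ and the other has mean $\frac12-\delta$. Outside $J$ all payoffs are zero.

We claim that in every round the law of the type and bundle $(\theta,a)$ of a random individual is invariant under two kinds of maps:

- $(\theta,a)\mapsto(\theta\oplus v_J,\,a\oplus v)$ for any $v\in A$, where $v_J$ is the restriction of $v$ to $J$;
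- any permutation of $J$, applied to both $\theta$ and $a$.

This is true in round $0$. Suppose it is true in round $t$. Then the law of $(\theta,a,x)$ is invariant too, where maps of the first kind leave $x$ unchanged and those of the second kind permute it. Hence so is the law of each sampled pair $(b^k,y^k)$. The individual and the members of her sample are independent, and the rule is symmetric. The claim follows for round $t+1$.

Let $a'$ be the individual's next bundle. By (S1), $a\oplus a'$ is distributed as the choice of an individual with bundle $0$ and payoffs $x$ who observes the pairs $(a\oplus b^k,y^k)$. By the first invariance, the conditional law of these pairs given $(\theta,a,x)$ does not depend on $(\theta,a,x)$. By the second, that law is invariant under permutations of $J$.

The set of problems in $J$ in which she switches therefore has a conditional law $Q_t(\cdot\mid x_J)$ that depends only on her payoffs. By (S2) it satisfies (6). So her set of mistakes $s^t=\{d\in J:a_d\ne\theta_d\}$ is a process as in Lemma 2, and $R^t=2\delta\,\mathbb E|s^t|$. For $m\ge60$ this is at least $m/500$. For $m<60$ it is at least $1/8>m/500$. $\square$

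The population does not depend on the rule. The bound thus also applies to a symmetric rule that was designed for this very population.

**Proposition 2.** *(a) There is a population with one type in which every symmetric rule that samples nobody has $R^t\ge D/500$ in every round.*

*(b) There is a population with two types in which every rule that applies a symmetric one-problem rule separately in each problem has $R^t\ge D/8$ in every round.*

*Proof.* For (a), take a single type from the construction above with $J_0=\{1,\dots,D\}$. Without a sample, (S1) and (S2) directly give (6), and Lemma 2 applies as before.

For (b), take two equally large types with opposite preferences in every problem, and with payoffs in $\{0,1\}$ that have means $3/4$ and $1/4$. The joint law of the type and the choice in any one problem evolves as in the case $D=1$ of the preceding proof. Each problem therefore contributes at least $1/8$. $\square$

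## 6 Stationarity

We return to WRR and identify the states that the population can approach.

**Lemma 3.** *Let $z$ be any state and let $z'$ be its successor under (1). Then $\Psi(z')\le\Psi(z)$. If equality holds, then $f_i(a)z_i(a)=\bar f_i\,p(a)$ for all $i$ and $a$. In that case $z$ is a rest point and $\Psi(z)=\Phi(z)$.*

*Proof.* We restrict all sums to the support of $p$, which contains the supports of $z_i$ and $z_i'$. Put $g_i=p/f_i$. Then
$$\Psi(z)=\sum_i\lambda_i\big[K(z_i\|g_i)-\ln f_i^*\big],\qquad\Psi(z')=\sum_i\lambda_i\big[K(z_i'\|g_i)-\ln f_i^*\big]-K(p'\|p).$$
We have $z_i'=z_iW_i$ for the stochastic matrix
$$W_i(a,b)=(1-f_i(a))\mathbf 1_{a=b}+f_i(a)p(b).$$
Its entries are positive, and $g_iW_i=g_i$. So $z_i'(b)/g_i(b)$ is an average of the ratios $z_i(a)/g_i(a)$, with the positive weights $g_i(a)W_i(a,b)/g_i(b)$.

Jensen's inequality for $u\ln u$ gives $K(z_i'\|g_i)\le K(z_i\|g_i)$, with equality only if $z_i/g_i$ is constant. Since $K(p'\|p)\ge0$, the first claim follows. If $f_iz_i$ is a multiple of $p$, summing over $a$ shows that the factor is $\bar f_i$. Then (1) gives $z'=z$, and $K(z_i\|g_i)=\ln\bar f_i$ gives $\Psi(z)=\Phi(z)$. $\square$

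There are many rest points. For instance, any state in which everyone uses the same bundle is one. The next result shows that only the minimizers of $\Psi$ can be approached from the interior.

**Proposition 3.** *Under WRR, from any interior initial state, every limit point $z$ of $(z^t)$ minimizes $\Psi$ over all states. Moreover,*
$$\sum_i\lambda_i\frac{\bar f_i}{f_i(b)}\le1\quad\text{for all }b\in A,\text{ with equality if }p(b)>0.\tag{7}$$

*Proof.* By Lemma 3, $\Psi(z^t)$ decreases to a limit $\Psi_\infty$. By continuity, every limit point and its successor have the value $\Psi_\infty$. The equality case of Lemma 3 thus applies to every limit point. As the state space is compact, $\Phi(z^t)\to\Psi_\infty$.

Now let $q$ be any state. We apply Lemma 1 with $\eta=0$, $t_0=0$ and $w_i=\min_az_i^0(a)$. Dividing by $\tau$ and letting $\tau\to\infty$ gives $\Psi_\infty\le\Psi(q)$. This proves the first claim.

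For $\pi\in\Delta(A)$ put $h_i(\pi)=\sum_a\pi(a)/f_i(a)$, and consider the state $q_i(a)=\pi(a)/(f_i(a)h_i(\pi))$. Since $\mathrm{MI}(q)\le\sum_i\lambda_iK(q_i\|\pi)$, we have
$$\Psi(q)\le-\sum_i\lambda_i\ln\big(f_i^*h_i(\pi)\big).$$
At the limit point we have $z_i=\bar f_i\,p/f_i$, and so $h_i(p)=1/\bar f_i$. Hence $\Psi(z)=-\sum_i\lambda_i\ln(f_i^*h_i(p))$.

It follows that $p$ maximizes $\sum_i\lambda_i\ln h_i$ on $\Delta(A)$. The derivative at $p$ in the direction of the point mass on $b$ is therefore nonpositive, which is the inequality in (7). If $p(b)>0$, equality follows from $p(b)=\sum_i\lambda_iz_i(b)$. $\square$

## 7 Convergence

Throughout this section the population uses WRR and starts from an arbitrary interior state.

**Proposition 4.** *(a) If $c$ assigns a favorite to each type, then long-run regret is at most $H(c)/\beta$.*

*(b) Let $S$ be a set of types with a common favorite and with total share $\lambda_S>0$. Then the long-run average regret of the members of $S$ is at most $\ln(1/\lambda_S)/\beta$, whatever the preferences of the others.*

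*Proof.* Let $z$ be a limit point. By (3) and Proposition 3, $\beta R(z)\le\Psi(z)\le\Psi(c)=H(c)$. This proves (a).

For (b), let $b$ be the common favorite, so that $f_i(b)=f_i^*$ for $i\in S$. By (2) and (7),
$$\sum_{i\in S}\frac{\lambda_i}{\lambda_S}\sum_az_i(a)e^{\beta r_i(a)}\le\sum_{i\in S}\frac{\lambda_i}{\lambda_S}\frac{\bar f_i}{f_i^*}\le\frac1{\lambda_S}.$$
Jensen's inequality completes the proof. $\square$

Neither bound involves $D$. Take $\beta=0.95$. A minority of one percent then loses less than five units of payoff per round in total, even if there are a million decisions.

### 7.1 Aligned preferences

Although whole bundles are copied, the population is not misled in any problem on which it agrees.

**Proposition 5.** *If in problem $d$ all types weakly prefer one alternative, and some type prefers it strictly, then the share that chooses the other alternative in problem $d$ tends to zero.*

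*Proof.* Suppose that at some limit point a bundle $b$ with the worse alternative in problem $d$ has $p(b)>0$. Then (7) holds with equality at $b$. Changing $b_d$ weakly lowers $f_i(b)$ for all types, and strictly lowers it for one. The changed bundle violates (7). $\square$

### 7.2 Opposed preferences

Strong disagreement turns out to be helpful.

**Proposition 6.** *Suppose that $|u_{id}(T)-u_{id}(B)|\ge\gamma>0$ for all $i$ and $d$. Suppose further that there are $n$ distinct favorite bundles, and that any two of them differ in at least $k$ problems. Then long-run regret is at most*
$$\frac{2(n-1)}{\beta}\,e^{-\beta\gamma k/4}.$$

*Proof.* Let $z$ be a limit point and let $c$ be the assignment of favorites. Draw $(i,a)$ with probability $\lambda_iz_i(a)$ and put $C=c_i$. Since $C$ is a function of $i$, we have $\mathrm{MI}(z)\ge H(c)-H(C\mid a)$, where the last term is the conditional entropy. Together with (3) and $\Psi(z)\le H(c)$, this gives
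$$\beta R(z)\le H(C\mid a).$$

Let $\mathrm{dist}$ be the Hamming distance. On the $n$ favorites define the distribution $\pi_a(b)=e^{-\beta\gamma\,\mathrm{dist}(a,b)/2}/Z_a$, where $Z_a$ normalizes. Entropy is at most cross-entropy, and $\gamma\,\mathrm{dist}(a,c_i)\le r_i(a)$. Hence
$$H(C\mid a)\le\mathbb E[-\ln\pi_a(C)]\le\tfrac12\beta R(z)+\max_a\ln Z_a.$$
At most one favorite is at distance less than $k/2$ from $a$. So $Z_a\le1+(n-1)e^{-\beta\gamma k/4}$, and the claim follows. $\square$

Consider two types that disagree in every problem. In the long run, all but a share $\frac{2}{\beta\gamma}e^{-\beta\gamma D/4}$ of the population choose correctly in all $D$ problems at once. By contrast, in the population of Proposition 2(b), separate imitation errs in at least a quarter of all decisions.

## 8 Optimal rules

### 8.1 Regret in the long run

We can now state our main result.

**Theorem 1.** *Consider symmetric rules and a uniform initial state, and allow types to be indifferent.*

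*(a) For every $n\ge2$,*
$$\tfrac1{500}\min\{D,\lfloor\log_2n\rfloor\}\le\mathcal R_n\le\min\{D\ln2,\ \ln n\}.$$

*(b) For every family $\mathcal C\subseteq A$ of VC dimension $V\ge1$,*
$$\frac V{500}\le\mathcal R(\mathcal C)\le\ln|\mathcal C|\le V\ln\frac{eD}V.$$

*(c) Let $\mathcal C_D\subseteq\{0,1\}^D$ be nonempty families with VC dimensions $V_D$. Then $\mathcal R(\mathcal C_D)/D\to0$ as $D\to\infty$ if and only if $V_D/D\to0$.*

*WRR attains the upper bounds up to the factor $1/\beta$, without knowledge of $n$ or $\mathcal C$.*

*Proof.* In (a) there is an assignment of favorites that uses at most $\min\{n,2^D\}$ bundles. In (b) there is one that uses at most $|\mathcal C|$ bundles. The upper bounds follow from Proposition 4(a) by letting $\beta\to1$. The last inequality in (b) is the lemma of Sauer (1972), which states that $|\mathcal C|\le\sum_{j\le V}\binom Dj\le(eD/V)^V$.

The lower bound in (a) is Proposition 1 with $m=\min\{D,\lfloor\log_2n\rfloor\}$. For (b), apply Proposition 1 to a shattered set $J_0$ of size $V$. Every type is indifferent outside $J_0$ and therefore has a favorite in $\mathcal C$.

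Part (c) follows from (b), since $u\ln(e/u)\to0$ as $u\to0$. If $V_D=0$, the family has one element, and minimax regret is zero by Proposition 4(a). $\square$

By part (a), large samples, the payoffs of others and calendar time can together improve on the worst case of WRR by at most a constant factor.

Part (b) puts no limit on the number of types. Suppose, for example, that each problem has a vector of characteristics $\omega_d\in\mathbb R^k$, and that $u_{id}(T)-u_{id}(B)$ has the sign of $\langle\theta_i,\omega_d\rangle$ for a taste vector $\theta_i$. Half-spaces through the origin have VC dimension $k$. For $k\le D$, long-run regret under WRR is thus at most $k\ln(eD/k)/\beta$, for any finite collection of taste vectors.

### 8.2 Speed of convergence

For fixed $\beta$, individuals may review as rarely as once in $(1-\beta)^{-D}$ rounds. Moreover, good bundles may initially be exponentially rare. We address the first issue by lowering $\beta$. We address the second by occasional imitation problem by problem, which plays the role of recombination in a genetic algorithm (Holland, 1975).

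**Definition 4.** *Let $\kappa$ be an integer with $1\le\kappa\le D/2$. Under the mixed rule with parameter $\kappa$, an individual observes one pair $(b,y)$. With probability $\eta=4^{-\kappa}/2$ she adopts each choice $b_d$ with probability $y_d$, independently across problems. Otherwise she applies WRR with $\beta=\kappa/D$.*

The first branch applies the Proportional Observation Rule (POR) in each problem. The mixed rule is symmetric and imitating, and it does not depend on time.

**Theorem 2.** *Under the mixed rule with parameter $\kappa$, starting from the uniform state, every population, every assignment $c$ and every horizon $\tau\ge16^\kappa$ satisfy*
$$\frac1{\tau D}\sum_{t<\tau}R^t\le\frac{2R(c)}D+\frac{2H(c)+5}\kappa.\tag{8}$$
*In particular, the left side is at most $(2\ln n+5)/\kappa$ if all types have a favorite among $n$ bundles. It is at most $(2V\ln(11\kappa)+9)/\kappa$ if all types have a favorite in a family of VC dimension $V$.*

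The proof is in appendix A.2. Within each group of similar types, a tiny fraction happens to learn only from members of that group during the first $\kappa$ rounds. These individuals assemble good bundles. Their share does not depend on $D$, and wholesale reviewing then spreads what they found.

For $n$ favorites and a target $\varepsilon\in(0,1)$, take $\kappa=\lceil(2\ln n+5)/\varepsilon\rceil$. For every $D\ge2\kappa$, average regret per decision is then at most $\varepsilon$ after $(2n)^{O(1/\varepsilon)}$ rounds.

### 8.3 Finite populations

The long-run bound does not require the population to be large compared with the number $2^D$ of bundles. Consider $N$ individuals, each of whom may have her own type. In each round one of them is selected at random, and she reviews with probability $\prod_d(1-\beta x_d)$. If she reviews, she draws one of the $N$ individuals uniformly. If this is somebody else, she copies that bundle. If it is herself, she tries a uniformly random bundle.

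**Proposition 7.** *Let $c$ assign a favorite to each individual and use $n$ bundles. From any initial choices, expected regret per individual converges to a limit of at most*
$$\frac1\beta\Big[H(c)+1+\frac nN\,D\ln2\Big].$$

The proof is in appendix A.3. Regret per decision is thus small as soon as $D$ is large compared with $1+\ln n$ and $N$ is large compared with $n$. We make no claim about speed in this case.

## 9 Conclusion

We have studied memoryless social learning when individuals with different preferences face many decisions. Treating the decisions separately leads to a loss that is proportional to their number. Copying a stranger's entire bundle when dissatisfied reduces the long-run loss to the entropy of tastes. For a given number of types, no symmetric rule has a worst case of smaller order. Symmetric rules can achieve vanishing regret per decision exactly on those families of tastes whose VC dimension is small relative to the number of decisions.

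This gives a reason for imitation that is absent when there is only one problem. Other people are useful even if their types are hidden and their payoffs are ignored, because their bundles record which choices belong together.

Several questions remain. We have not determined the best constants, nor whether the logarithmic factor in Theorem 1(b) is needed. Our lower bound uses indifference outside the shattered set, and we have not determined minimax regret when all preferences are strict. The horizon in Theorem 2 is exponential in $1/\varepsilon$, and we do not know whether a comparably simple rule needs only polynomially many rounds. Finally, our upper bounds rely on independent payoffs across problems, and it would be useful to know how much correlation they tolerate.

## A Appendix

### A.1 Proof of Lemma 2

*Part (a).* With one problem, $Q_t$ is a mixture of four deterministic rules: never switch, always switch, switch after a failure, and switch after a success. If the current probability of a mistake is $v$, they lead to $v$, $1-v$, $1/4$ and $3/4$ respectively. This probability starts at $1/2$ and therefore stays in $[1/4,3/4]$.

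*Part (b).* Put $L=51/49$, so that $L^2<1.084$. Let $P_t(E\mid s)$ be the probability of switching in the set $E$ when the set of mistakes is $s$. Changing one element of $s$ changes the probability of any payoff vector by a factor of at most $L$. Together with (6), this gives
$$P_t(E\mid s)\le L^{|s\triangle s'|}P_t(E\mid s')\qquad\text{and}\qquad P_t(\sigma E\mid\sigma s)=P_t(E\mid s).\tag{9}$$
We will bound the expectation of
$$g(s)=2^{-|s|}+2^{-|J\setminus s|}.$$
The moves $E=\emptyset$ and $E=J$ leave $g$ unchanged. We call all other moves *proper*.

*Step 1: a move of given size is not far from uniform.* Fix $j$ with $1\le j\le m-1$ and put $k=\min\{j,m-j\}$. Any two sets $E$ and $E'$ of size $j$ satisfy $E'=\sigma E$ for a permutation $\sigma$ that moves at most $2k$ elements. By (9),
$$P_t(E\mid s)=P_t(E'\mid\sigma s)\le L^{2k}P_t(E'\mid s).$$
Averaging over $E'$ shows that, given $s$ and $|E|=j$, each set has probability at most $L^{2k}/\binom mj$.

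Since $g(s\triangle E)=g(s\triangle(J\setminus E))$, it follows that
$$\mathbb E\big[g(s\triangle E)\,\big|\,s,\ |E|=j\big]\le L^{2k}\,\mathbb E\,g(s\triangle U),\tag{10}$$
where $U$ is a uniformly random subset of $J$ of size $k$. Note that $1\le k\le m/2$.

*Step 2: the effect of a proper move.* Put $\xi=|s|/m$. We have $2^{-|s\triangle U|}=2^{-|s|}\prod_{d\in U}\omega_d$, where $\omega_d=2$ for $d\in s$ and $\omega_d=1/2$ otherwise. The numbers $\omega_d$ have mean $(1+3\xi)/2$. By Maclaurin's inequality, the average product of $k$ distinct ones is at most the $k$-th power of this mean. Hence
$$L^{2k}\,\mathbb E\,2^{-|s\triangle U|}\le2^{-|s|}\psi^k,\qquad\text{where }\psi=L^2(1+3\xi)/2.$$

If $\xi\le1/4$, then $\psi<19/20$, and the right side is at most $\frac{19}{20}2^{-|s|}$.

If $\xi>1/4$, the right side is at most $\max\{4^{-\xi},4^{-\xi}\psi\}^{m/2}$. The function $(1+3\xi)4^{-\xi}$ has maximum $3\cdot4^{1/3}/(e\ln4)<1.27$. So $4^{-\xi}\psi<0.69<2^{-1/2}$. We also have $4^{-\xi}<2^{-1/2}$. The right side is therefore at most $2^{-m/4}$.

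The same bounds apply with $J\setminus s$ in place of $s$. Adding them and using (10), we obtain
$$\mathbb E\big[g(s\triangle E)\,\big|\,s,\ E\text{ proper}\big]\le\tfrac{19}{20}\,g(s)+2^{1-m/4}.\tag{11}$$

*Step 3: the frequency of proper moves.* Let $\rho_t(s)$ be the probability of a proper move, and let $\rho_t=\min_s\rho_t(s)$. By (9), $\rho_t\le\rho_t(s)\le L^m\rho_t$. Put $G=40\,(2^{-1/4}L)^m$. Then (11) gives
$$\mathbb E[g(s^{t+1})\mid s^t=s]\le g(s)-\frac{\rho_t(s)}{20}g(s)+\rho_t(s)\,2^{1-m/4}\le\Big(1-\frac{\rho_t}{20}\Big)g(s)+\frac{\rho_t}{20}\,G.$$
Initially $\mathbb E\,g(s^0)=2(3/4)^m\le G$. By induction, $\mathbb E\,g(s^t)\le G$ for all $t$.

Jensen's inequality now yields $2^{-\mathbb E|s^t|}\le G$. Since $\log_2L<0.06$ and $\log_240<5.4$, we get $\mathbb E|s^t|\ge0.19\,m-5.4$. For $m\ge60$ this is at least $m/10$. $\square$

### A.2 Proof of Theorem 2

The mixed rule satisfies (4) with $\beta=\kappa/D\le1/2$, and all states along the path are interior. We construct a comparison state $q$ for Lemma 1. Write $H=H(c)$.

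*Step 1: learning within a group.* Let $S$ be the set of all types to which $c$ assigns a given bundle, and let $\lambda_S>0$ be its share. We define distributions $\nu_S^t$ on $A$, starting with the uniform one.

To obtain $\nu_S^{t+1}$, draw independently a bundle $a$ from $\nu_S^t$, a bundle $b$ from $\nu_S^t$, and a type $j\in S$ with probability $\lambda_j/\lambda_S$. Let an individual with bundle $a$ apply POR in each problem to an individual of type $j$ with bundle $b$. Then $\nu_S^{t+1}$ is the law of the resulting bundle. POR ignores the own payoffs, so this law does not depend on the first individual's type.

Suppose that $z_i^t\ge w\,\nu_S^t$ for all $i\in S$. Count only those individuals who use the first branch of the rule and who sample a member of $S$. This gives $z_i^{t+1}\ge\eta\lambda_Sw^2\,\nu_S^{t+1}$ for all $i\in S$. By induction,
$$z_i^t\ge(\eta\lambda_S)^{2^t-1}\,\nu_S^t\qquad\text{for all }i\in S.$$

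For $i\in S$ we set $q_i=\nu_S^\kappa$ and $w_i=(\eta\lambda_S)^{2^\kappa}$. Then $z_i^\kappa\ge w_iq_i$. Since $1/\eta=2^{2\kappa+1}$,
$$\sum_i\lambda_i\ln\frac1{w_i}=2^\kappa\big[H+(2\kappa+1)\ln2\big].\tag{12}$$

*Step 2: the comparison state is good.* Fix $S$ and a problem $d$, and average the expected payoffs of each alternative over the members of $S$. Let $\Delta\in[0,1]$ be the gap between the two averages. Let $v_t$ be the probability of the better alternative under $\nu_S^t$. By construction,
$$v_0=\tfrac12,\qquad v_{t+1}=v_t+v_t(1-v_t)\Delta.$$
The shortfall $\varepsilon_t=(1-v_t)\Delta$ satisfies $\varepsilon_{t+1}=\varepsilon_t(1-v_t\Delta)\le\varepsilon_t(1-\varepsilon_t)$, because $v_t\ge1/2$. As $\varepsilon_0\le1/2$, induction gives $\varepsilon_t\le1/(t+2)$.

In each problem, the average payoff of $S$ under $q$ is thus within $1/\kappa$ of that of the best common choice for $S$. The assignment $c$ also prescribes a common choice for $S$. Therefore $R(q)\le R(c)+D/\kappa$.

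Moreover $\mathrm{MI}(q)\le H$, because $q_i$ depends on $i$ only through $c_i$. With (2) and $\beta\le1/2$ we obtain
$$0\le\Psi(q)\le2\beta R(q)+H\le2\beta R(c)+2+H.\tag{13}$$

*Step 3: the population catches up.* For $\beta\le1/2$ we have $1-\beta\ge4^{-\beta}$, so $(1-\beta)^{-D}\le4^\kappa$. Also $\ln\frac1{1-\eta}\le2\eta=4^{-\kappa}$. We apply Lemma 1 with $t_0=\kappa$, and use (3), (12) and $\tau\ge16^\kappa$:
$$\frac1\tau\sum_{t=\kappa}^{\tau-1}\beta R^t\le\Psi(q)+1+4^{-\kappa}+2^{-\kappa}\big[H+(2\kappa+1)\ln2\big]\le\Psi(q)+\frac H2+2.3.$$
In each of the first $\kappa$ rounds we have $\beta R^t\le\beta D=\kappa$. These rounds add at most $\kappa^2/\tau\le1/16$. By (13),
$$\frac1\tau\sum_{t<\tau}\beta R^t\le2\beta R(c)+2H+5.$$
Dividing by $\beta D=\kappa$ gives (8).

*Step 4: the two special cases.* If all types have a favorite among $n$ bundles, assign these favorites. Then $R(c)=0$ and $H\le\ln n$.

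For a family $\mathcal C$ of VC dimension $V$ we use the packing bound of Haussler (1995). It states that, for $\varepsilon\in(0,1]$, a subset of $\mathcal C$ whose elements differ pairwise in at least $\varepsilon D$ coordinates has at most $e(V+1)(2e/\varepsilon)^V$ elements.

Take a maximal such subset for $\varepsilon=1/\kappa$. Assign to each type an element that is closest to a favorite of that type in $\mathcal C$. By maximality, $R(c)\le D/\kappa$. Since $V+1\le2^V$ and $4e<11$, we also have $H\le1+V\ln(11\kappa)$. Inserting both bounds into (8) completes the proof. $\square$

### A.3 Proof of Proposition 7

The process is a version with payoffs of the recruitment model of Kirman (1993). It has the structure of a sampler for Dirichlet mixture models (Neal, 2000).

Put $\alpha=2^{-D}$. For a profile $\mathbf a=(a^1,\dots,a^N)$, let $N_b$ be the number of individuals with bundle $b$. Define
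$$\Pi(\mathbf a)=\frac1{N!}\prod_{b:\,N_b>0}\alpha(\alpha+1)\cdots(\alpha+N_b-1).$$
This is the law of $N$ draws from a Pólya urn with initial weight $\alpha$ on each bundle. Under $\Pi$, given all other bundles, $a^j$ equals $b$ with probability $(\alpha+N_b^{-j})/N$, where $N_b^{-j}$ counts the others who use $b$. This is exactly the law of the new bundle of individual $j$ when she reviews.

She reviews with probability $f_j(a^j)$. The chain therefore satisfies detailed balance with respect to
$$\pi(\mathbf a)=\Pi(\mathbf a)\,e^{-\Lambda(\mathbf a)}/Z,\qquad\text{where }\Lambda(\mathbf a)=\sum_j\ell_j(a^j)$$
and $Z$ normalizes. The chain is irreducible and aperiodic, so its law converges to $\pi$.

Since $\Lambda(c)=0$, we have $Z\ge\Pi(c)$. Hence
$$\mathbb E_\pi\Lambda=-\ln Z-K(\pi\|\Pi)\le-\ln\Pi(c).$$

Now let $N_1,\dots,N_n$ be the sizes of the groups under $c$. We have $\prod_kN_k\le(N/n)^n$, and the multinomial coefficient satisfies $N!/\prod_kN_k!\le e^{NH(c)}$. Therefore
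$$\Pi(c)\ge\frac{\alpha^n}{N!}\prod_k(N_k-1)!\ge\Big(\frac{\alpha n}N\Big)^ne^{-NH(c)}.$$
By (2), the limit of expected regret per individual is at most
$$\frac{\mathbb E_\pi\Lambda}{\beta N}\le\frac1\beta\Big[H(c)+\frac nN\ln\frac Nn+\frac nN\,D\ln2\Big].$$
The middle term is less than one, which proves the claim. $\square$
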